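# Sparse and Structured Relaxations of Partial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely the number of linear extensions of a partial order on $n$ elements can be approximated by that of a simple relaxation. Although a partial order may need about $n^2/4$ constraints to specify, we show that $O(n\varepsilon^{-1}\log\varepsilon^{-1})$ of them always determine the count to within a factor of $(1+\varepsilon)^n$. This is optimal up to the logarithm. For every budget of at most $2n$ constraints, we determine the worst-case factor up to $2^{O(n)}$; its behavior changes at one and at two constraints per element. We also show that relaxations composed of trees and bounded-width orders, which are used in practical counting schemes, lose a factor of $(\log n)^{\Theta(n)}$ in the worst case, even when chosen optimally.

## 1. Introduction

A common way to approach a hard counting problem is to drop constraints. One counts the solutions of the relaxed instance and estimates by sampling what fraction of them solve the original one. The cost is governed by that fraction, so much effort goes into searching for a good relaxation. The search can only succeed if a good relaxation exists.

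Counting the linear extensions of a partial order is a case in point. The problem is #P-complete (Brightwell & Winkler, 1991), but admits fast approximate sampling (Bubley & Dyer, 1999; Wang, 2026). The best-performing schemes of Talvitie and Koivisto (2024) replace the input $P$ by a relaxation $R$. Their cost depends on the *loss* $\ln(\ell(R)/\ell(P))$, where $\ell$ denotes the number of linear extensions. The number of samples is exponential in the loss for their adaptive relaxation Monte Carlo, and quadratic for their Relaxation TPA. Both schemes find $R$ by heuristics. This leads to the question of the present paper: *How small a loss can be guaranteed if the relaxation has to be simple?*

The best previous answer we are aware of comes from sorting. Cardinal et al. (2010, 2013), building on Kahn and Kim (1995), analyzed greedy decomposition into chains. Their bound gives, on $n$ elements, a relaxation consisting of disjoint chains with loss at most $n\ln\ln n+O(n)$. They also showed that a loss of this order is unavoidable in the opposite problem of extending a partial order to a weak order. Van der Hoog and Rutschmann (2024) use related relaxations, which preserve $\ln\ell(P)$ up to a constant factor. Geometrically, ours is a quantitative Helly problem (Bárány et al., 1982). For general convex sets in $\mathbb R^n$, some $O(n)$ constraints determine the volume to within $(C\sqrt n)^n$, and the order $\sqrt n$ is optimal (Friedland, 2026). Tandon (2026) sparsifies partial orders for exact counting, but does so by branching into many subproblems, each with its own constraints.

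We first measure simplicity by the number of constraints. Let $g(n,m)$ be the worst-case loss of the best relaxation generated by at most $m$ constraints. Table 1 summarizes our bounds. In particular, linearly many constraints make the loss an arbitrarily small multiple of $n$. This can be viewed as a counterpart of graph sparsification (Benczúr & Karger, 1996) for linear extensions.

| Constraints | Worst-case loss $g(n,m)$ | Reference |
|---|---|---|
| $0\le m<n$ | $(n-m)\ln n+n\ln\min\{n/(n-m),\ln n\}\pm O(n)$ | Theorem 12 |
| $n\le m\le 2n$ | $(2n-m)\ln\ln n\pm O(n)$ | Theorem 12 |
| $2n\le m\le n^2/100$ | $\Omega(n^2/m)$ and $O\big((n^2/m)\log(m/n)\big)$ | Theorem 8 |

Table 1: The trade-off between the size and the loss of a relaxation

We then measure simplicity by structure. We construct partial orders on which every relaxation available to the heuristics of the Relaxation TPA has loss at least $(1/2-o(1))\,n\ln\ln n$. Thus, in the worst case, trees and series compositions can at best about halve the loss guaranteed by disjoint chains.

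Section 2 collects the tools we need. Section 3 treats budgets of at least $2n$ constraints, Section 4 smaller budgets, and Section 5 structured relaxations. Section 6 discusses what remains open.

## 2. Preliminaries

We fix notation and recall two known ways to bound the number of linear extensions.

### 2.1 Posets, Relaxations, and Flows

Let $P=(V,\prec)$ be a poset with $n=|V|$. A poset $R=(V,\prec')$ is a *relaxation* of $P$ if $\prec'$ is a subset of $\prec$. The *size* of $R$ is the number of arcs in its cover graph, that is, the least number of constraints that generate it. We write

$$g(n,m):=\max_P\ \min_R\ \ln\frac{\ell(R)}{\ell(P)},$$

where $P$ has $n$ elements and $R$ is a relaxation of $P$ of size at most $m$. Adding an isolated element multiplies $\ell(P)$ and $\ell(R)$ by the same factor. Lower bounds on the loss therefore carry over to larger $n$ by *padding*.

The *order polytope* $\mathcal O(P):=\{x\in[0,1]^V: x_a\le x_b\text{ if }a\prec b\}$ has volume $\mu(\mathcal O(P))=\ell(P)/n!$ (Stanley, 1986).

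The *extended cover graph* is the cover graph together with arcs from a new source $\bot$ to the minimal elements, and from the maximal elements to a new sink $\top$. We call the new arcs *boundary arcs*, and we put $x_\bot=0$ and $x_\top=1$. A *flow* is a nonnegative weighting of the arcs that is conserved at every element of $V$. Its *value* is the total weight entering $\top$.

We write $z_+:=\max\{z,0\}$, and we use the standard estimate

$$\sum_{0\le i\le r}\binom Ni\le(\mathrm eN/r)^r\qquad\text{for real }0<r\le N.\tag{1}$$

### 2.2 Entropy Bounds

Call $f\in[0,1]^V$ a *fractional chain* of $P$ if there is a random chain that contains each $a$ with probability $f_a$. Then $f$ sums to at most $1$ over any antichain, and its restriction to $S\subseteq V$ is a fractional chain of the induced poset $P[S]$. The next lemma restates bounds of Kahn and Kim (1995); Appendix A.1 has a proof.

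**Lemma 1** (Entropy bounds). *We have the following:*

*(i) If positive weights $w_a$ sum to at most $c$ over every chain, then $\ell(P)\ge n!\prod_a(w_a/c)$.*

*(ii) If $f$ is a positive fractional chain, then $\ell(P)\le\prod_a1/f_a$.*

*(iii) Some fractional chain $f$ satisfies $\prod_a1/f_a\le\mathrm e^n\ell(P)$ and $f_a\ge1/n$ for all $a$.*

### 2.3 Constrained Hypercubes

Talvitie and Koivisto (2024) connect a poset to its relaxation by adding slack to the constraints. The next lemma bounds the volume of the resulting constrained hypercube. It is a form of Minkowski's first inequality, and the flow in it is known from Edelman et al. (1989) and Sidorenko (1991). Let $E$ be the set of cover arcs of $P$.

**Lemma 2** (The price of slack). *There is a flow $A$ of value $n$ on the extended cover graph such that, for all $s\in\mathbb R^E$,*

$$\mu\big\{x\in[0,1]^V: x_a-x_b\le s_{ab}\text{ for all }(a,b)\in E\big\}\le\mu(\mathcal O(P))\exp\Big(\sum_{e\in E}A_es_e\Big).$$

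*Proof.* Allow slack on the boundary arcs too, and let $\Omega(s)\subseteq\mathbb R^V$ be the polytope defined by $x_a-x_b\le s_{ab}$ for all arcs. With zero boundary slack, $\Omega(s)$ contains the set in the claim. By the Brunn–Minkowski inequality, $F(s):=\ln\mu(\Omega(s))$ is concave. It is finite near $0$, so some vector $A$ satisfies $F(s)\le F(0)+\langle A,s\rangle$ for all $s$.

Since $F$ is nondecreasing, $A\ge0$. Putting slack $t$ on the arcs leaving $a$ and $-t$ on those entering $a$ only translates the polytope. As $t$ may have either sign, $A$ is conserved at $a$. Putting slack $t$ on the arcs entering $\top$ dilates the polytope by $1+t$. Hence $n\ln(1+t)\le t\sum_aA_{a\top}$ for $|t|<1$, and the value is $n$. □

## 3. Sparse Relaxations

This section shows that a few constraints per element give a small loss. A simple rerouting argument gives loss $n$ (Section 3.1). To go below that, we reroute the flow of Lemma 2 so that it stays well spread (Section 3.2). We then cover the order polytope of the resulting relaxation by a small number of boxes (Section 3.3) and sum up (Section 3.4).

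### 3.1 Two Constraints per Element

**Proposition 3.** *Every fractional chain of $P$ is also a fractional chain of some relaxation of size at most $2n$. Consequently, $g(n,2n)\le n$.*

*Proof.* For $a\prec b$, let $f_{ab}$ be the probability that $b$ immediately follows $a$ in the random chain. Consider the polytope of nonnegative matrices that are supported on $\prec$ and have the same row and column sums as $(f_{ab})$. It is given by $2n$ equations, so a vertex of it has at most $2n$ nonzero entries. Let these pairs generate $R$.

Together with the unchanged probabilities of starting and ending at each element, the vertex forms an acyclic flow of value at most $1$ that sends $f_a$ through each $a$. Decomposing it into paths shows that $f$ is a fractional chain of $R$. For the last claim, apply Lemma 1(iii) to $P$ and Lemma 1(ii) to $R$. □

### 3.2 Choosing the Constraints

Fix an integer $d$ with $4\le d\le n$, and let $A$ be the flow of Lemma 2. For each $b\in V$, designate as *heavy* the $d$ arcs of $E$ that enter $b$ with the largest flow, breaking ties arbitrarily. Let $\tau_b$ be the smallest flow among them. If fewer than $d$ arcs of $E$ enter $b$, all of them are heavy and $\tau_b:=0$. For $(a,b)\in E$ put

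$$B_{ab}:=\min\{A_{ab},\tau_b\},\qquad p_a:=\sum_bB_{ab},\qquad q_b:=\sum_aB_{ab}.$$

Observe that $B=A$ on the arcs that are not heavy, and that $q_b\ge d\tau_b$. Thus $B$ belongs to the polytope of all $C\in\mathbb R^E$ satisfying

$$\sum_bC_{ab}=p_a,\qquad\sum_aC_{ab}=q_b,\qquad0\le C_{ab}\le q_b/d.\tag{2}$$

Let $C$ be a vertex of this polytope. **We take $R$ to be the relaxation generated by the heavy arcs and the support of $C$.**

At most $2n$ entries of $C$ lie strictly between their bounds. For each $b$, at most $d$ entries $C_{ab}$ attain a positive upper bound. Hence $R$ has size at most $(2d+2)n$.

To analyze $R$, we consider *boxes*, which we specify by pairs $(L,U)$ of vectors in $\mathbb R^V$. A point $x$ *fits* the box if

$$x_a\le U_a\quad\text{and}\quad q_a(L_a-x_a)\le1/d\qquad\text{for all }a\in V.$$

The lower bounds thus come with a small tolerance. The *potential* of the box is

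$$\Psi:=\sum_a(p_aU_a-q_aL_a)=\sum_{(a,b)\in E}B_{ab}(U_a-L_b)=\sum_{(a,b)\in E}C_{ab}(U_a-L_b).$$

The expression with $B$ relates the potential to $P$, while the one with $C$ involves only constraints of $R$.

**Lemma 4** (Volume in a box). *The points of $\mathcal O(R)$ that fit a box of potential $\Psi$ have volume at most $\mathrm e^{\Psi+n/d}\mu(\mathcal O(P))$.*

*Proof.* We choose $s\in\mathbb R^E$ so that all these points satisfy $x_a-x_b\le s_{ab}$.

Suppose $B_{ab}>0$. Fitting gives $x_a-x_b\le\sigma_{ab}:=U_a-L_b+1/(dq_b)$, and we take $s_{ab}:=\sigma_{ab}B_{ab}/A_{ab}$. This is valid because either $B_{ab}=A_{ab}$, or the arc is heavy and we also have $x_a-x_b\le0$.

Suppose $B_{ab}=0$. If the arc is heavy, take $s_{ab}:=0$. Otherwise $A_{ab}=0$, and we take $s_{ab}:=1$.

Now $\sum_eA_es_e=\sum_{e:B_e>0}B_e\sigma_e\le\Psi+n/d$, and Lemma 2 applies. □

### 3.3 Covering by Boxes

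It remains to cover $\mathcal O(R)$ by few boxes of small potential. We begin with a coarse cover, obtained by rounding with error feedback, as in sigma–delta quantization.

**Lemma 5** (Coarse cover). *There are at most $(\mathrm e(d+1))^{n/d}$ boxes of potential at most $dn$ such that every $x\in\mathcal O(R)$ fits one of them.*

*Proof.* Extend $B$ and $C$ by zero to the boundary arcs, and put $A':=A-B+C$. This is a flow of value $n$ that sends the same amount $A_b$ through each element $b$ as $A$ does. If $A'_{ab}>0$, then $x_a\le x_b$ on $\mathcal O(R)$.

Given $x\in\mathcal O(R)$, put $L_\bot:=0$ and process the elements along a linear extension of $P$, maintaining $L_a\le x_a$. If $A_b=0$, put $k_b:=0$, $L_b:=0$, and $U_b:=1$. Otherwise put

$$L_b:=\frac1{A_b}\Big(dk_b+\sum_aA'_{ab}L_a\Big),\qquad U_b:=L_b+\frac d{A_b},$$

where $k_b$ is the largest integer for which $L_b\le x_b$. Then $x_b\le U_b$. Moreover $k_b\ge0$, since $L_a\le x_a\le x_b$ whenever $A'_{ab}>0$.

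The point $x$ fits the box, and the box is determined by the vector $k$. By conservation,

$$d\sum_bk_b=\sum_{b\in V}\Big(A_bL_b-\sum_aA'_{ab}L_a\Big)=\sum_aA'_{a\top}L_a\le n.$$

So there are at most $\binom{n+\lfloor n/d\rfloor}{\lfloor n/d\rfloor}$ vectors $k$, and (1) gives the claimed count. Finally, $x_a\le x_b$ on the support of $C$, and $p_a,q_a\le A_a$. Therefore

$$\Psi\le\sum_a\big(p_a(U_a-x_a)+q_a(x_a-L_a)\big)\le\sum_aA_a(U_a-L_a)\le dn.\qquad\square$$

We refine the cover using Algorithm 1, which shrinks a box by asking questions about $x$. The approach is the container method of Kleitman and Winston (1982) and Sapozhenko (2001): a positive answer moves many bounds at once, so there can be only few positive answers. The first of our two rules is a weighted variant of a sweep also used by Tandon (2026, Section 2.2).

Define

$$W:=\sum_{(a,b)\in E}C_{ab}(U_a-L_b)_+,\qquad W^-:=\sum_{(a,b)\in E}C_{ab}(L_b-U_a)_+,$$

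so that $\Psi=W-W^-$. Call an element $b$ *crowded* if $\sum_{a:\,U_a>L_b}C_{ab}>q_b/2$.

---

**Algorithm 1** Shrinking a box

**Input:** A box $(L,U)$ of potential at most $dn$, and a point $x\in\mathcal O(R)$ that fits it.
**Output:** A box of potential at most $2n/d$ that $x$ fits.

While $\Psi>2n/d$, apply the appropriate rule below, breaking ties in a fixed way.

1. If some element is crowded, take a crowded $b$ with the smallest $L_b$. Ask whether $x_b\le L_b$.
   - *Yes:* $U_a\leftarrow\min\{U_a,L_b\}$ for all $a$ with $C_{ab}>0$.
   - *No:* $L_b\leftarrow L_b+1/(dq_b)$.
2. Otherwise, let $\eta:=W/(2n)$, and let $t_a:=U_a-\eta/p_a$ for all $a$ with $p_a>0$. Take an $a$ with $\sum_bC_{ab}(t_a-L_b)_+\ge\eta$. Ask whether $x_a\ge t_a$.
   - *Yes:* $L_b\leftarrow\max\{L_b,t_a\}$ for all $b$ with $C_{ab}>0$.
   - *No:* $U_a\leftarrow t_a$.

---

The element required by rule 2 exists, because $\sum_{a,b}C_{ab}(t_a-L_b)_+\ge W-n\eta=n\eta$. After each update $x$ still fits the box, because $x_a\le x_b$ whenever $C_{ab}>0$.

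**Lemma 6** (Few outcomes). *Algorithm 1 terminates. For a fixed input box, it has at most $(\mathrm ed^3/7)^{7n/d}$ different outputs as $x$ varies.*

*Proof.* The entries of $L$ never decrease and those of $U$ never increase. So $\Psi$ and $W$ never increase, $W^-$ never decreases, and no element becomes newly crowded. We count the answers of each kind.

*Negative answers.* Under rule 1, such an answer lowers $\Psi$ by $1/d$. Under rule 2, it lowers $\Psi$ by $\eta\ge\Psi/(2n)>1/d$. Hence there are at most $d^2n-2n$ negative answers.

*Positive answers under rule 1.* The tested level $L_b$ is the minimum over the crowded elements, so it never decreases during the run. Since $b$ is crowded and $C_{ab}\le q_b/d$, a positive answer strictly lowers more than $d/2$ of the bounds $U_a$ to this level. Rule 1 never lowers these bounds again. Hence there are at most $2n/d$ such answers.

*Positive answers under rule 2.* Here no element is crowded, so raising $L_b$ by $\Delta$ raises $W^-$ by at least $q_b\Delta/2$. By (2), a positive answer at $a$ therefore raises $W^-$ by at least

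$$\frac12\sum_{b:\,C_{ab}>0}q_b(t_a-L_b)_+\ge\frac d2\sum_bC_{ab}(t_a-L_b)_+\ge\frac{dW}{4n}.$$

Consider the moment just before the $i$th such answer. We have $\Psi>0$, and all earlier values of $W$ were at least the current one. Thus $W>W^-\ge(i-1)\,dW/(4n)$, which gives $i<4n/d+1\le5n/d$.

In total, there are at most $7n/d<2n$ positive answers and at most $d^2n$ answers. The run depends on $x$ only through the answers. Extend the answer sequence to length $d^2n$ by appending negative answers. The extended sequence still determines the output, and (1) bounds the number of such sequences. □

### 3.4 The Resulting Bounds

**Theorem 7** (Sparsification). *For every integer $d$ with $4\le d\le n$, every poset $P$ on $n$ elements has a relaxation $R$ of size at most $(2d+2)n$ with*

$$\ell(R)\le d^{\,22n/d}\,\ell(P).$$

*Proof.* Take $R$ from Section 3.2, and run Algorithm 1 from each box of Lemma 5. Every point of $\mathcal O(R)$ fits an output box. By Lemma 4, each output box accounts for volume at most $\mathrm e^{3n/d}\mu(\mathcal O(P))$. By Lemma 6, the loss is therefore at most

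$$\frac nd\Big(\ln\big(\mathrm e(d+1)\big)+7\ln\frac{\mathrm ed^3}7+3\Big)\le\frac nd(22\ln d-2).\qquad\square$$

In particular, for $0<\varepsilon\le1/2$, size $O(n\varepsilon^{-1}\log\varepsilon^{-1})$ suffices for $\ell(R)\le(1+\varepsilon)^n\ell(P)$. If the required $d$ exceeds $n$, we take $R=P$.

*Remark 1.* The relaxation can be found with high probability in randomized polynomial time. The derivative of $\mu(\Omega(s))$ in $s_{ab}$ at $0$ is the volume of the facet $x_a=x_b$, measured in the remaining $n-1$ coordinates. So $A_{ab}/n$ is the probability that $b$ immediately follows $a$ in a uniform linear extension, with $\bot$ and $\top$ added at the ends. By sampling (Bubley & Dyer, 1999) and linear programming, we obtain a flow of value $n$ within $n^{-2}$ of $A$ on every arc. In Lemma 2, slacks above $1$ can be lowered to $1$, and a slack below $-1$ makes the set empty. The lemma thus holds for the approximate flow with an extra factor of at most $\mathrm e$. The margin in the last display absorbs this factor.

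**Theorem 8.** *For $2n\le m\le n^2/100$, we have $g(n,m)=\Omega(n^2/m)$ and $g(n,m)=O\big((n^2/m)\log(m/n)\big)$.*

*Proof.* For the upper bound, use Proposition 3 if $m<10n$. Otherwise use Theorem 7 with $d:=\lfloor m/(2n)\rfloor-1$.

For the lower bound, let $P$ be the series composition of two antichains of size $k:=\lfloor n/2\rfloor$, so that $\ell(P)=k!^2$; odd $n$ is handled by padding. Let $R$ have size at most $m$, and put $t:=\lfloor k^2/(16m)\rfloor$. The assumptions give $1\le t\le k/64$.

At least $3k/4$ of the lower elements have at most $4m/k$ successors in $R$. So at least $(47/64)^tk!$ orderings of the lower antichain end in $t$ such elements. These $t$ elements have at most $k/4$ successors in total. So at least $(47/64)^tk!$ orderings of the upper antichain begin with $t$ elements that succeed none of them. The two blocks of $t$ elements can be interleaved in $\binom{2t}t\ge2^t$ ways, each giving a linear extension of $R$. Hence $\ell(R)/\ell(P)\ge\big(2(47/64)^2\big)^t\ge1.07^t$. □

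## 4. Very Sparse Relaxations

We next determine $g(n,m)$ up to $O(n)$ for all $m\le2n$. Roughly speaking, the worst-case loss per element is $O(1)$ with two constraints, $\ln\ln n$ with one, and $\ln n$ with none.

### 4.1 Relaxing into Chains

The following is a version of the chain bound of Cardinal et al. (2010, 2013).

**Lemma 9** (Chains). *Let $f$ be a fractional chain with $f_a>2^{-J}$ for all $a\in S$, where $J$ is a positive integer. Then $P[S]$ has a relaxation into disjoint chains with at most $(2J)^{|S|}\prod_{a\in S}1/f_a$ linear extensions.*

*Proof.* For $1\le j\le J$, let $S_j:=\{a\in S:2^{-j}<f_a\le2^{1-j}\}$. An antichain in $S_j$ has fewer than $2^j$ elements, so $S_j$ can be partitioned into fewer than $2^j$ chains (Dilworth, 1950). These chains can be interleaved in at most $2^{j|S_j|}\le\prod_{a\in S_j}2/f_a$ ways. The $J$ classes can be interleaved in at most $J^{|S|}$ ways. □

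### 4.2 The Ruler Poset

Our hard instance spreads its elements evenly over many scales, an idea also used by Cardinal et al. (2010, Section 4).

Put $\lambda_j:=(j+2)2^{j-1}$. Let $J\ge1$, and let $n$ be a multiple of $\lambda_J$. The *ruler poset* is a series composition of antichains, called layers and numbered $t=1,2,\ldots,2^Jn/\lambda_J$. Layer $t$ has $2^j$ elements, where its *scale* $j$ is the largest integer $j\le J$ such that $2^j$ divides $t$. There are $n$ elements in total, and each scale $j<J$ accounts for $n/(J+2)$ of them.

Write $j(a)$ for the scale of the layer of $a$, and $\rho(a)$ for the number of elements in that layer and below it. Two layers of scale at least $j$ are at least $2^j$ layers apart, and any $2^j$ consecutive layers hold at least $\lambda_j$ elements. Thus

$$\rho(b)-\rho(a)\ge\lambda_{\min\{j(a),j(b)\}}\qquad\text{whenever }a\prec b.\tag{3}$$

**Lemma 10** (Gaps along a chain). *Let $a_0\prec\cdots\prec a_k$, and let $a^*$ have the largest scale among these elements. Then*

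$$\prod_{i=1}^k\big(\rho(a_i)-\rho(a_{i-1})\big)\ge\prod_{a_i\ne a^*}\lambda_{j(a_i)}/2.$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Delete an element $a\ne a^*$ of the smallest scale. By (3), the gaps next to $a$ are at least $\lambda_{j(a)}$. If $a$ is an endpoint, one such gap disappears from the product. Otherwise two gaps $y$ and $z$ are replaced by $y+z$, and $yz\ge(y+z)\lambda_{j(a)}/2$. □

**Proposition 11.** *Suppose $n\ge2^J(J+2)^2$. Every relaxation of the ruler poset of size at most $m$ has loss at least*

$$(n-m)_+\ln(n/2^J)+\min\{m,2n-m\}\ln(J+2)-7n.$$

*Proof.* We may assume $m\le2n$. Let $f$ be given by Lemma 1(iii) for the relaxation $R$. Picking one random element from each layer shows that $a\mapsto2^{-j(a)}$ is a fractional chain of $P$. So the loss is at least $-n-\ln\Pi$, where $\Pi:=\prod_af_a2^{j(a)}$.

We may assume that the random chain behind $f$ is maximal, since enlarging it preserves Lemma 1(iii). It is then a path in the extended cover graph of $R$. Let $f_e$ be the probability that it uses arc $e$, and let $\Delta_a$ be the degree of $a$ in that graph. As $\sum_a\Delta_a\le2m+2n\le6n$, we have $\prod_a\Delta_a\le6^n$.

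Let each element $a$ *select* one entering arc and one leaving arc, both with the largest possible $f_e$. Then $f_a\le\Delta_af_e$ for either selected arc. The arcs selected by both endpoints partition $V$ into directed paths, some possibly consisting of a single element.

Each path has two further selected arcs, one at each end. Call the path *open* if at least one of these is a boundary arc, and *closed* otherwise. Let there be $r_0$ closed and $r_1$ open paths. The paths contain $n-r_0-r_1$ cover arcs. Each closed path accounts for two more, which are selected only once. Hence

$$m\ge n+r_0-r_1.\tag{4}$$

We now define $n$ numbers, one for each path and one for each arc on a path. In each path $\pi$, fix an element $a^*$ of the largest scale.

- For an arc $e=(a,b)$ on a path, put $z_e:=f_e\,(\rho(b)-\rho(a))$. These sum to at most $n$, because the gaps along any chain do.
- For a closed path, put $z_\pi:=f_{a^*}2^{j(a^*)}$. These sum to at most $n$, because a chain meets each layer at most once.
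- For an open path, fix a boundary arc $e_\pi$ that it selects, and put $z_\pi:=nf_{e_\pi}$. These sum to at most $2n$.

The product of all these numbers is therefore at most $4^n$.

On a closed path, apply $f_a\le\Delta_af_e$ to each $a\ne a^*$, using the selected arc on the side of $a^*$. On an open path, apply it to every $a$, using the selected arc on the side of $e_\pi$. Either way, each arc of the path is used exactly once. Lemma 10 then gives

$$\prod_{a\in\pi}f_a2^{j(a)}\le\theta_\pi\,z_\pi\prod_{e\in\pi}z_e\prod_{a\in\pi}\Delta_a\prod_{a\in\pi\setminus\{a^*\}}\frac4{j(a)+2},$$

where $\theta_\pi=1$ for a closed path and $\theta_\pi=2^J/n$ for an open one. Furthermore,

$$\prod_{a\in V}\frac{J+2}{j(a)+2}\le\Big(\frac{(J+2)^{J+2}}{(J+2)!}\Big)^{n/(J+2)}\le\mathrm e^n.$$

Multiplying over the paths yields $\Pi\le(96\mathrm e)^n(2^J/n)^{r_1}(J+2)^{-(n-r_0-r_1)}$. By (4), we have $n-r_0-r_1\ge2n-m-2r_1$. So the loss is at least

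$$r_1\ln\frac n{2^J(J+2)^2}+(2n-m)\ln(J+2)-7n.$$

The first logarithm is nonnegative, and (4) gives $r_1\ge(n-m)_+$. The claim follows. □

### 4.3 The Trade-off

**Theorem 12.** *Uniformly in $n\ge3$ and $0\le m\le2n$,*

$$g(n,m)=\begin{cases}(n-m)\ln n+n\ln\min\big\{\frac n{n-m},\ln n\big\}\pm O(n)&\text{if }m<n,\\[2pt](2n-m)\ln\ln n\pm O(n)&\text{if }m\ge n.\end{cases}$$

*Proof.* We may assume that $n$ is large. For the upper bounds, take $f$ from Lemma 1(iii).

Suppose $m\ge n$. Apply Lemma 9 with $J=\lfloor\log_2n\rfloor+1$ to any $2n-m$ elements, and Proposition 3 to the other $m-n$ elements. The parallel composition $R$ of the two relaxations has size at most $m$. It satisfies $\ell(R)\le2^n(2J)^{2n-m}\prod_a1/f_a$, as required.

Suppose $k:=n-m>0$. The case $m=0$ is trivial. Otherwise let $S$ consist of $m$ elements with the largest $f_a$, and let $J$ be the least integer such that $f_a>2^{-J}$ on $S$. Apply Lemma 9 to $S$ and leave the other elements isolated. Each isolated element $a$ multiplies the count by at most $n\le n2^{1-J}/f_a$. So the loss is at most

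$$k\ln n+n\ln J-kJ\ln2+O(n).$$

The two middle terms add up to at most $n\ln\ln n+O(n)$, since $J\le\log_2n+1$. They also add up to at most $n\ln(n/k)$, by the inequality $\ln z\le z\ln2$ at $z=kJ/n$.

For the lower bounds, use Proposition 11. Take $J:=\lfloor\frac12\log_2n\rfloor$ if $m\ge n$. If $m<n$, take the minimum of this value and $\lfloor n/k\rfloor$. In the latter case $kJ\le n$, so the bound of the proposition is $k\ln n+n\ln(J+2)-O(n)$. Rounding $n$ down to a multiple of $\lambda_J$ and padding affects $O(\sqrt n\log n)$ elements, which changes the bound by $O(n)$. □

## 5. Structured Relaxations

The Relaxation TPA needs to know $\ell(R)$, and so it restricts the structure of $R$ rather than its size. A series composition can have quadratically many cover arcs, so Section 4 does not apply. We identify a property shared by the relaxations that the scheme uses (Section 5.1) and construct posets on which this property forces a large loss (Section 5.2).

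### 5.1 Tame Posets

The *trace* of an element $a$ on a set $X$ is the pair $(\{x\in X:x\prec a\},\{x\in X:a\prec x\})$. Call a poset *$k$-tame* if its elements have at most $k|X|$ distinct traces on every nonempty subset $X$. This is the poset version of linear neighborhood complexity (Reidl et al., 2019). Induced subposets inherit the property. We prove the following in Appendix A.2.

**Proposition 13.** *Let $R$ be built by series and parallel compositions from pieces that each have width at most $w$ or a tree as the cover graph, where $w\ge1$. Then $R$ is $32w$-tame.*

This covers all six heuristics of Talvitie and Koivisto (2024, Section 5.3), with a constant $w$. The pieces solved by dynamic programming have a bounded number of elements, because the table is capped and holds every connected upset, including the upset generated by each element.

### 5.2 A Sliding-Window Poset

Let $k\ge1$ and $h\ge2$ be integers, and put $K:=kh^6$. For $0\le t<h^2$, define

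$$j(t):=t\bmod h,\qquad I_t:=\{t-j(t)+1,\ldots,t+h^2\},\qquad N_t:=K^{|I_t|}=K^{h^2+j(t)}.$$

Both ends of the window $I_t$ are nondecreasing in $t$, and every window contains $h^2$. Hence

$$I_s\cap I_u\subseteq I_t\subseteq I_s\cup I_u\qquad\text{for }s\le t\le u.\tag{5}$$

Let $M$ be a multiple of $K^{h^2+h}$. *Layer* $t$ consists of the $M$ triples $(t,\sigma,i)$, where $\sigma:I_t\to\{1,\ldots,K\}$ is a *word* and $1\le i\le M/N_t$. There are $n=h^2M$ elements in total.

We put $(s,\sigma,i)\prec(t,\sigma',i')$ if the two words agree on $I_s\cap I_t$ and $(s,i)$ is lexicographically smaller than $(t,i')$. The first inclusion in (5) makes this relation transitive. The second shows that if $a\prec b\prec c$, then $a$, $c$, and the layer of $b$ determine the word of $b$.

**Proposition 14.** *Every $k$-tame relaxation $R$ of this poset $P$ has loss at least $n\ln h-3n$.*

*Proof.* The elements that agree with one uniformly random word on $\bigcup_tI_t$ form a chain. So Lemma 1(ii) gives $\ell(P)\le\prod_tN_t^M$.

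From each layer $t$, remove antichains of $R$ of size exactly $hN_t$ for as long as possible. The remaining set $G_t$ has width less than $hN_t$ in $R$. Call $s<t<u$ a *peak* if $j(t)>\max\{j(s),j(u)\}$. Call $b\in G_t$ *trapped* if, for some peak $s<t<u$, it lies in $R$ above an element of $G_s$ and below an element of $G_u$. Call the other elements of $G_t$ *free*.

We first show that few elements are trapped. Fix a peak, and let $X$ consist of the minimal elements of $R[G_s]$ and the maximal elements of $R[G_u]$. Then

$$|X|\le hN_s+hN_u\le2hN_t/K.$$

An element trapped by this peak lies between a member of $X$ in layer $s$ and one in layer $u$. Its trace on $X$ in $R$ therefore determines its word. By tameness, the peak traps at most $k|X|\cdot M/N_t\le2khM/K$ elements. There are at most $h^6/6$ peaks, so at most $hM=n/h$ elements are trapped.

In layer $t$, give weight $N_t$ to the trapped elements and weight $hN_t$ to all others. Consider a chain of $R$. It meets each removed antichain at most once, at a weight equal to the size of that antichain. So its removed elements weigh at most $n$. It has at most $M/N_t$ elements in layer $t$. So its trapped elements weigh at most $n$, and its free elements weigh at most $hM$ per layer.

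The layers in which the chain has a free element contain no peak. Along these layers, $j(t)$ is therefore nonincreasing up to a minimum and nondecreasing after it. The first part has at most $h$ layers, since $\lfloor t/h\rfloor$ strictly increases along it. The second has at most $2h$ layers, since $j(t)+\lfloor t/h\rfloor$ strictly increases along it. Thus the free elements weigh at most $3h\cdot hM=3n$.

Every chain now weighs at most $5n$, and Lemma 1(i) gives

$$\ell(R)\ge\frac{n!}{(5n)^n}\,h^{n-n/h}\prod_tN_t^M\ge\Big(\frac h{5\mathrm e\,h^{1/h}}\Big)^n\ell(P).$$

Since $5\mathrm e\,h^{1/h}\le5\mathrm e^{1+1/\mathrm e}<\mathrm e^3$, the claim follows. □

**Theorem 15.** *For all integers $n\ge16$ and $k\ge1$, there is a poset on $n$ elements all of whose $k$-tame relaxations have loss at least*

$$\frac n2\ln\frac{\ln n}{\ln(k\ln n)}-O(n),$$

*where the hidden constant is absolute.*

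*Proof.* Put $h:=\big\lfloor\frac15\sqrt{\ln n/\ln(k\ln n)}\big\rfloor$. If $h<2$, the claim is trivial. Otherwise $K\le(k\ln n)^3$, and so $h^2K^{h^2+h}\le K^{2h^2}\le\sqrt n$. We can thus choose $M$ with $n-\sqrt n\le h^2M\le n$. Apply Proposition 14 and pad. □

Disjoint chains are $32$-tame and achieve loss $n\ln\ln n+O(n)$ by Lemmas 1 and 9. So for every fixed $k\ge32$, the worst-case loss of the best $k$-tame relaxation is $\Theta(n\log\log n)$. At fixed accuracy and confidence, the TPA uses $\Theta(r^2)$ samples in expectation when the loss is $r\ge1$. Even a perfect search within the family used by its heuristics would therefore leave the Relaxation TPA with $\Theta\big((n\log\log n)^2\big)$ samples in the worst case.

## 6. Discussion

The two notions of simplicity behave differently. Two freely placed constraints per element bring the loss down to $n$, and a larger constant number brings it down to any fixed fraction of $n$. Tame relaxations can be forced to lose $\Omega(n\log\log n)$, however many constraints they keep. Our results do not by themselves give a faster counting scheme, since the linear extensions of the sparse relaxations need not be easy to count.

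Two gaps remain. First, the bounds of Theorem 8 differ by a factor of $\log(m/n)$. This factor comes from counting boxes, and we do not know whether it is necessary. Second, for series-parallel relaxations we have only placed the coefficient of $n\ln\ln n$ between $1/2$ and $1$.

Theorem 15 also suggests where to look for better heuristics. Is there a class of posets whose linear extensions can be counted exactly in polynomial time, and in which every poset has a relaxation of loss $O(n)$? Such a class would have to contain posets that are not $n^c$-tame, for some constant $c>0$ and arbitrarily large $n$.

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 1

(i) By scaling, assume $c=1$. Let $y_a$ be the largest weight of a chain that ends at $a$. If $a\prec b$, then $y_a\le y_b-w_b$. So $\prod_a[y_a-w_a,y_a]$ is contained in $\mathcal O(P)$.

(ii) Build a random linear extension by repeatedly removing a minimal element, choosing $a$ with probability proportional to $f_a$. The candidates form an antichain, so each candidate $a$ is chosen with probability at least $f_a$. Every linear extension thus has probability at least $\prod_af_a$.

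(iii) Let $f$ maximize $\sum_a\ln f_a$ over the fractional chains. The derivative toward the indicator vector of any chain $Q$ is nonpositive, which means that $\sum_{a\in Q}1/f_a\le n$. In particular, $f_a\ge1/n$. Now apply (i) with $w_a=1/f_a$ and $c=n$, and use $n!\ge(n/\mathrm e)^n$. □

### A.2 Proof of Proposition 13

Call a trace on $X$ *trivial* if it is $(X,\emptyset)$, $(\emptyset,X)$, or $(\emptyset,\emptyset)$. We show by induction on the construction that there are at most $32w|X|-6$ nontrivial traces on every nonempty $X$. This implies the claim.

A poset of width at most $w$ is a union of $w$ chains. Along a chain, the trace changes at most $2|X|$ times. So there are at most $3w|X|$ traces.

Suppose the cover graph is a tree. Let $Z$ consist of $X$ and the branching nodes of the smallest subtree containing $X$, so that $|Z|\le2|X|$. After deleting $Z$, each component of the tree has one or two neighbors in $Z$, and fewer than $|Z|$ components have two. The trace of an element outside $Z$ is determined by the neighbors of its component and by its order relation to each of them. So there are at most $|Z|+3|Z|+9|Z|\le26|X|$ traces.

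Finally, consider a series or parallel composition of posets on $V_1$ and $V_2$, and put $X_i:=X\cap V_i$. All elements of one part have the same trivial trace on any subset of the other part. If $X$ lies within one part, the other part thus adds no nontrivial trace. Otherwise the total number of traces is at most $(32w|X_1|-3)+(32w|X_2|-3)=32w|X|-6$. □
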